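# Where the Painlevé reduction of fermionic replicas ends: the exact differential order of multi-point Ginibre partition functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three fermionic replica partition functions of the Ginibre Unitary Ensemble are known to obey Painlevé equations with the replica index $n$ as a parameter: the one-point function at finite matrix size $N$, its edge limit, and the bulk two-point function. We prove that none of these reductions extends to more points in generic position. For $p\ge2$, take $p$ points at finite $N$, $p$ points at the edge, or $p+1$ points in the bulk, and dilate the configuration (at the edge, translate it across the boundary). The least order of an algebraic differential equation for the logarithmic derivative, uniform in $n$ and $N$, is exactly $2p^2$. Moreover, no chain of linear equations and nonlinear equations of lower order produces this function if the size of the chain is bounded independently of $n$ and $N$. In the bulk, order $p^2$ suffices for each fixed $n$, but any equation of order below $2p^2$ must have degree growing at least linearly in $n$.

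## I. Introduction

***What a replica reduction has to do.***—A fermionic replica partition function is computed at positive integer $n$ and is needed near $n=0$. For Ginibre matrices it is a determinant whose size grows with $n$, so the formula cannot be continued as it stands. Kanzieper [1,2] replaced the determinant by a differential equation in which $n$ is only a coefficient. The useful property of such an equation is that its size does not depend on $n$.

***The known cases.***—Starting from the integrals of Nishigaki and Kamenev [3], Ref. [2] obtained Painlevé V for one point at finite $N$, Painlevé IV for one point at the edge, and Painlevé V for two points in the bulk. Deaño and Simm [4] gave rigorous derivations and extensions. For more points they found Itzykson–Zuber and Karlin–McGregor integrals. They also noted that the multi-component KP hierarchy [5] should yield differential equations, which might define a continuation in $n$. We know of no earlier lower bound on the order of such equations.

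***The obstruction.***—We determine this order. It jumps from $2$ to $8$ when one point is added, and no combination of Painlevé transcendents of bounded size can replace the higher equation.

The difficulty is that at each integer $n$ the partition functions are rational expressions in exponentials or error functions. They are classical solutions of an isomonodromic system, so irreducibility of its general solution does not by itself say anything about them. Our main step is to prove that these special solutions, taken over all $n$, are Zariski dense in phase space. We use the reflection $n\to-n$ and, in the bulk, an expansion over integer matrices with prescribed row and column sums.

***Origin of the tools.***—The system that appears is that of Jimbo, Miwa, Môri and Sato [6], in the Hamiltonian form of Harnad [7]; see also Ref. [8]. The system is not new, and the upper bound is the expected one. Irreducibility in the sense used here goes back to Painlevé, Nishioka and Umemura [9]. Proving it through Galois groups of higher variational equations [10] is an idea of Casale and Weil [11], who treated second-order equations along algebraic solutions. Algebraic independence of formal solutions is also studied, for second-order Painlevé equations, in Ref. [12].

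Section II states the result and Sec. III proves it. Section IV discusses its scope. Two technical arguments are given in Appendices A and B.

## II. Multi-point partition functions: definitions and main result

***Preliminaries.***—Let $\mathcal H$ be an $N\times N$ complex matrix with density proportional to $\exp(-\operatorname{tr}\mathcal H\mathcal H^\dagger)$. For positive integers $n$, put
$$Z_n(\zeta_1,\dots,\zeta_m;N)=\Big\langle\prod_{i=1}^m|\det(\zeta_i-\mathcal H)|^{2n}\Big\rangle .$$
With $e_M(s)=\sum_{l<M}s^l/l!$ and $\Delta$ the Vandermonde determinant, the formula of Akemann and Vernizzi [13] reads
$$\Big\langle\prod_{a=1}^q\det(\xi_a-\mathcal H)\det(\eta_a-\mathcal H^\dagger)\Big\rangle=\mathrm{const}\,\frac{\det[e_{N+q}(\xi_a\eta_b)]_{a,b=1}^q}{\Delta(\xi)\Delta(\eta)}.\tag{1}$$

Fix $z_1,\dots,z_p\in\mathbb C$ and write $x_i=z_i$, $y_i=\bar z_i$. We call the configuration *generic* if these $2p$ numbers are algebraically independent over $\mathbb Q$. Almost every configuration is generic.

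***Three regimes.***—Up to factors independent of $t$, define $Z(t)$ as follows.

- **(F)** Finite size: $Z_n(\sqrt t z_1,\dots,\sqrt t z_p;N)$.
- **(B)** Bulk: the $N\to\infty$ limit of $Z_n(0,\sqrt t z_1,\dots,\sqrt t z_p;N)$.
- **(E)** Edge: the $N\to\infty$ limit of $Z_n(\zeta_1,\dots,\zeta_p;N)/\prod_i|\zeta_i|^{2nN}$, where $\zeta_i=(1+t/\sqrt N)^{1/2}(\sqrt N+z_i)$.

The limits are computed below. In each case $\sigma=Z'/Z$ is meromorphic on $\mathbb C$. The *parameters* are $(n,N)$ in (F), and $n$ in (B) and (E). The three cases of Ref. [2] are those with $p=1$.

***Chains of equations.***—A *chain of size $D$* for $\sigma$ is a list $f_1,\dots,f_s=\sigma$ of at most $D$ functions, meromorphic on a common disc, with the following property. Each $f_j$ satisfies a nonzero polynomial differential equation whose coefficients are complex polynomials in $t$, the earlier functions and their derivatives. All orders and total degrees are at most $D$.

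The chain has *order below $m$* if each of these equations is either linear in $f_j$ and its derivatives, or has order less than $m$ in $f_j$.

Chains of order below $3$ thus allow algebraic operations, quadratures, linear special functions, and Painlevé transcendents of previously constructed arguments. Their numerical coefficients may depend on the parameters in any way.

**Theorem.** *Let $p\ge2$ and let the configuration be generic.*

*(a) In each regime there is a nonzero polynomial in the parameters and in $t,\sigma,\sigma',\dots,\sigma^{(2p^2)}$ which vanishes for all positive integer parameters.*

*(b) Fix $D$. The parameters for which $\sigma$ has a chain of size $D$ and order below $2p^2$ form a finite set in (B) and (E). In (F) they lie on finitely many algebraic curves. In particular, the order in (a) is the least possible.*

*(c) In (B), for each $n$, $\sigma$ satisfies a nonzero polynomial differential equation over $\mathbb C(t)$ of order at most $p^2$. There is $c_p>0$ such that, for all large $n$, every nonzero equation for $\sigma$ over $\mathbb C(t)$ of order below $2p^2$ has degree at least $c_pn$ in $\sigma$ and its derivatives.*

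## III. Replicas in phase space

### A. Replica partition functions as block determinants

Put $x_0=y_0=0$. For $\mu,\mu'\in\mathbb Z_{\ge0}^{p+1}$ with equal sums, define
$$\tau[\mu,\mu']=\det\Big[\epsilon_{ij}\,\partial_x^a\partial_y^b e^{txy}\big|_{x=x_i,\,y=y_j}\Big].\tag{2}$$
The rows are labelled by $(i,a)$ with $0\le a<\mu_i$, and the columns by $(j,b)$ with $0\le b<\mu'_j$. Let
$$\nu=(M,n,\dots,n),\qquad M=N+pn,\qquad \tau=\tau[\nu,\nu].$$

In regime (B), take all $\epsilon_{ij}=1$. In this regime *the letter $N$ will stand for $(1-p)n$*, so that $M=n$.

In regime (F), take $\epsilon_{ij}=0$ for $i,j\ge1$ and $\epsilon_{ij}=1$ otherwise. The $(0,0)$ block is $\operatorname{diag}(a!\,t^a)$, and its Schur complement consists of the derivatives of $-e_M(txy)$.

In both regimes, the confluent form of (1) gives $Z\propto t^c\tau$, with $c$ polynomial in the parameters.

**Lemma 1.** *Put $\theta_{ij}=\epsilon_{ij}e^{tx_iy_j}$. Then $\tau[\mu,\mu']=\sum_k\pi_k(t)\prod\theta_{ij}^{k_{ij}}$, where $k$ runs over nonnegative integer matrices with row sums $\mu$ and column sums $\mu'$. The polynomial $\pi_k$ has degree*
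$$d(k)=\sum_i\binom{\mu_i}2+\sum_j\binom{\mu'_j}2-\sum_{i,j}\binom{k_{ij}}2\tag{3}$$
*and leading coefficient*
$$\pm\prod_{i,j}\prod_{l<k_{ij}}l!\ \prod_{i,\ j<j'}(y_{j'}-y_j)^{k_{ij}k_{ij'}}\prod_{j,\ i<i'}(x_{i'}-x_i)^{k_{ij}k_{i'j}}.\tag{4}$$

*Proof.* The identity
$$\partial_x^a\partial_y^be^{txy}=e^{txy}\sum_l\frac{t^{a+b-l}}{l!}\,(\partial_y^ly^a)(\partial_x^lx^b)$$
factorises the matrix through indices $(i,j,l)$. In the Cauchy–Binet formula, let $k_{ij}$ be the number of values of $l$ chosen for the pair $(i,j)$. For given $k$, the highest power of $t$ comes only from the choice $l=0,\dots,k_{ij}-1$. The two minors for this choice are products of confluent Vandermonde determinants, which gives (4). ∎

### B. Replica partition functions and a Hamiltonian system

***Finite size and bulk.***—Let $G$ be the matrix of $\tau$. Border it with the rows $(i,\nu_i)$ and the columns $(j,\nu_j)$, calling the new blocks $G_{\rm r}$ and $G_{\rm c}$ and the corner $G_{\rm rc}$. Let the $i$th column of $S$ be the unit vector at $(i,\nu_i-1)$. Define the $(p+1)\times(p+1)$ matrices
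$$Q=G_{\rm rc}-G_{\rm r}G^{-1}G_{\rm c},\qquad P=t^{-1}S^TG^{-1}S.$$
Their entries are
$$Q_{ij}=\pm\frac{\tau[\nu+\mathbf e_i,\nu+\mathbf e_j]}{\tau},\qquad P_{ji}=\pm\frac{\tau[\nu-\mathbf e_i,\nu-\mathbf e_j]}{t\,\tau}.\tag{5}$$

By the Leibniz rule, multiplying the kernel by $x$ or $y$ turns $G$ into $\mathcal XG$ or $G\mathcal Y$, with constant block diagonal matrices $\mathcal X,\mathcal Y$. They satisfy $\mathcal XS=SX$ and $S^T\mathcal Y=YS^T$, where $X=\operatorname{diag}(x_i)$ and $Y=\operatorname{diag}(y_j)$.

Let $\mathcal D$ replace row $(i,a)$ by row $(i,a+1)$, or by zero if $a=\nu_i-1$. Applying $\partial_x$, $\partial_y$ and $\partial_x\partial_y$ to the kernel gives
$$tG\mathcal Y=\mathcal DG+SG_{\rm r},\qquad t\mathcal XG=G\mathcal D^T+G_{\rm c}S^T,$$
$$tG+t^2\mathcal XG\mathcal Y=\mathcal DG\mathcal D^T+SG_{\rm r}\mathcal D^T+\mathcal DG_{\rm c}S^T+SG_{\rm rc}S^T.$$
Subtract $(tG\mathcal Y)G^{-1}(t\mathcal XG)$ from the last identity. With $\mathcal B=tG\mathcal YG^{-1}$, the result is
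$$\mathcal C:=1+[\mathcal X,\mathcal B]=t^{-1}SQS^TG^{-1}.\tag{6}$$

Since $G'=\mathcal XG\mathcal Y$, we have $tG'=\mathcal{XB}G$ and $t\mathcal B'=\mathcal{CB}$. Therefore
$$(t\mathcal CG)'=(\mathcal{XCB}+\mathcal C^2)G,\qquad (t^{-1}G^{-1})'=-t^{-2}G^{-1}(\mathcal{BX}+\mathcal C).$$
By (6), these identities give
$$Q'=XQY+t^{-1}QPQ,\qquad P'=-YPX-t^{-1}PQP.\tag{7}$$
These are Hamilton's equations, with $P_{ji}$ conjugate to $Q_{ij}$, for
$$H=\operatorname{tr}XQYP+t^{-1}H_1,\qquad H_1=\tfrac12\operatorname{tr}(QP)^2.$$
Expanding the commutators in $tH=\operatorname{tr}\mathcal{XCB}+\frac12\operatorname{tr}\mathcal C^2$ gives $tH=\operatorname{tr}\mathcal{XB}+\frac12\sum\nu_i$. Also $\operatorname{tr}\mathcal{XB}=t\tau'/\tau$. Hence
$$\sigma=H+c/t,\tag{8}$$
with a new constant $c$, again polynomial in the parameters.

***Reduction to $2p^2$ variables.***—The projector $\Pi_i$ on the $i$th block commutes with $\mathcal X$, and $G\Pi_iG^{-1}$ commutes with $\mathcal B$. Taking the trace of (6) against these projectors gives
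$$(QP)_{ii}=(PQ)_{ii}=\nu_i.\tag{9}$$
For $1\le i,j\le p$, set
$$u_{ij}=\frac{Q_{ij}Q_{00}}{Q_{i0}Q_{0j}},\qquad v_{ij}=\frac{P_{ji}Q_{i0}Q_{0j}}{Q_{00}},\qquad I_{ij}=u_{ij}v_{ij}.$$
The denominators are not identically zero, by Lemma 1. We also write
$$g=p^2,\quad w=(u,v),\quad |I|=\sum I_{ij},\quad R_i=n-\sum_jI_{ij},\quad C_j=n-\sum_iI_{ij}.$$

By (9),
$$\operatorname{tr}P\,dQ=\sum v_{ij}\,du_{ij}+n\sum_{i\ge1}d\log(Q_{i0}Q_{0i})+N\,d\log Q_{00}.$$
The Hamiltonian is unchanged when rows and columns of $Q$ are rescaled and $P$ is rescaled inversely. So the logarithms are cyclic coordinates, and $w$ obeys $u'=\partial_vH$, $v'=-\partial_uH$, with
$$H=\sum x_iy_jI_{ij}+t^{-1}H_1(w).\tag{10}$$
The polynomial $H_1(w)$ is obtained by substituting
$$Q_{00}=Q_{i0}=Q_{0j}=1,\quad Q_{ij}=u_{ij},\quad P_{ji}=v_{ij},\quad P_{0i}=R_i,\quad P_{j0}=C_j,\quad P_{00}=N+|I|.$$
We call this particular solution $w(t)$ the *replica solution*.

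In regime (F), only one $k$ contributes to each determinant in (5). By (3), the degrees in $t$ of $Q_{00}$, $Q_{i0}$, $Q_{0j}$, $Q_{ij}$, $P_{ji}$ are $2M-N$, $M$, $M$, $N-1$, $-N-1$. Thus $w=O(1/t)$ at infinity. Comparing the terms of order $1/t$ in (8) then shows that the logarithmic derivative of $Z/t^{pnN}$ equals $H-H_1(0)/t$.

***The edge.***—In regime (F), make the replacements
$$x\to\sqrt N+x,\quad y\to\sqrt N+y,\quad t\to1+t/\sqrt N,\quad u\to\sqrt N u,\quad v\to v/\sqrt N.$$
The part of $H_1-H_1(0)$ containing $N$ is $N(\sum v_{ij}-|I|)$. After rescaling, the remainder is $\sqrt N\sum u_{ij}R_iC_j+O(1)$. Hence $(H-H_1(0)/t)\,dt$ tends to $H\,dt$, where now
$$H=\sum(t+x_i+y_j)I_{ij}+H_-+H_+,\qquad H_-=\sum v_{ij},\quad H_+=\sum u_{ij}R_iC_j.\tag{11}$$

The solutions converge as well. In the original variables, eliminating the $M\times M$ block from the bordered matrix leaves the derivatives of
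$$\begin{pmatrix}M!\,t^M&(ty)^M\\(tx)^M&-e_M(txy)\end{pmatrix}.$$
Multiplication by nonvanishing functions of $x$ or $y$ acts triangularly on derivatives and leaves $w$ unchanged, as does rescaling the first row. We may therefore use instead
$$\begin{pmatrix}1&1\\1&-M!\,e_M(txy)/(txy)^M\end{pmatrix}.$$
Now $M!\,e_M(s)/s^M=M\int_0^\infty e^{-s\lambda}(1+\lambda)^{M-1}d\lambda$. After rescaling, the last entry divided by $-\sqrt N$ thus converges locally uniformly to $\phi(t+x+y)$, where
$$\phi(s)=\int_0^\infty e^{-s\lambda-\lambda^2/2}\,d\lambda.$$

It follows that $Z=\det[\phi^{(a+b)}(t+x_i+y_j)]$ in regime (E), a determinant of size $q=pn$. In this normalisation $Q_{00}\to1$. The quantities $Q_{ij}/\sqrt N$, $\sqrt NP_{ji}$, $Q_{i0}$, $Q_{0j}$ tend to ratios of such determinants. In the last two cases the numerator is bordered by the derivatives of the constant $1$.

To estimate these determinants as $t\to+\infty$, pass to divided differences in $x$ and $y$. The $(a,b)$ entry becomes
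$$(-1)^{a+b}\binom{a+b}{a}t^{-a-b-1}\big(1+O(1/t)\big),$$
and the border becomes a unit vector. The minors of $\binom{a+b}a$ with $0\le b<q$ and either $0\le a<q$ or $1\le a\le q$ equal $1$. So the four limits have exact orders $t^{-2q-1}$, $t^{2q-1}$, $t^{-q}$, $t^{-q}$.

The limiting $w$ therefore exists, solves the system (11), and has an asymptotic series which is $O(1/t)$. This series can be differentiated termwise, as that of $\phi$ can. Equation (8) holds with $c=0$.

### C. Replica solutions fill the phase space

***The formal solution.***—Treat the parameters as indeterminates, and let $\Bbbk_0=\mathbb Q(\mathrm i,x,y,\text{parameters})$. Each of the systems (10) and (11) has a unique formal solution
$$\hat w=\sum_{l\ge1}w_lt^{-l},$$
because the equations determine $w_l$ from the preceding coefficients. The $w_l$ are polynomial in the parameters. At integer parameters, $\hat w$ is the expansion of the replica solution in (F) and (E).

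Write $\alpha,\beta$ for pairs $(i,j)$. Put $\omega_{ij}=x_iy_j$ for (10), and $\omega_{ij}=t+x_i+y_j$ for (11). The following lemma is proved in Appendix A.

**Lemma 2.** *There is a canonical transformation $w=\Psi(t,W)=W+O(1/t)$, with entries in $\Bbbk_0[W][[1/t]]$ and $\Psi(t,0)=\hat w$, which brings the Hamiltonian to*
$$\sum_\alpha\lambda_\alpha U_\alpha V_\alpha-\frac1{2t}\sum_{\alpha,\beta}A_{\alpha\beta}\,U_\alpha V_\alpha U_\beta V_\beta,\qquad \lambda_\alpha=\omega_\alpha+\frac\eta t.\tag{12}$$
*Here $W=(U,V)$, the constant $\eta$ is independent of $\alpha$, and $A$ is symmetric with positive integer entries.*

***The reflection $n\to-n$.***—The system (7) is invariant under $(Q,P,t)\to(P^T,-Q^T,-t)$. In the reduced variables this map becomes
$$\tilde u_{ij}=\frac{v_{ij}(N+|I|)}{R_iC_j},\qquad \tilde v_{ij}=-\frac{u_{ij}R_iC_j}{N+|I|},\qquad(\tilde n,\tilde N,\tilde t)=-(n,N,t).\tag{13}$$
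Its counterpart for (11) is
$$\tilde u_{ij}=-\frac{\mathrm i\,v_{ij}}{R_iC_j},\qquad\tilde v_{ij}=-\mathrm i\,u_{ij}R_iC_j,\qquad(\tilde n,\tilde x,\tilde y,\tilde t)=(-n,\mathrm ix,\mathrm iy,\mathrm it).\tag{14}$$
Both maps preserve $H\,dt$ and change $\sum v\,du$ by a closed form, so they take solutions to solutions. They also preserve the condition $w=O(1/t)$, since $n$ and $N$ are nonzero in $\Bbbk_0$. In regime (B) this uses $p\ge2$.

**Lemma 3.** *The $2g$ components of $\hat w$ are algebraically independent over $\Bbbk_0(t)$.*

*Proof.* Let $K_0=\Bbbk_0(t,\hat w)$, and consider the module of Kähler differentials
$$\mathcal M=\Omega_{K_0/\Bbbk_0(t)}\otimes_{K_0}\Bbbk_0((1/t)),\qquad\nabla(f\,dh)=f'\,dh+f\,d(h').$$
Its dimension is the transcendence degree of $K_0$ over $\Bbbk_0(t)$. It is spanned by the components of $d\hat w$, which obey the linearised system.

By Lemma 2, $\mathcal M$ is a quotient of the direct sum of the $2g$ rank-one modules $\nabla e=\pm\lambda_\alpha e$. It is therefore isomorphic to the sum of some of them. Let $\Sigma$ be the set of polynomial parts of those $\lambda$ for which $\nabla e=\lambda e$ has a nonzero solution in $\mathcal M$. The logarithmic derivative of a Laurent series is $O(1/t)$, and the $\pm\omega_\alpha$ are distinct. Hence
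$$\Sigma\subset\{\pm\omega_\alpha\},\qquad|\Sigma|=\dim\mathcal M.$$

Consider the automorphisms of $\Bbbk_0((1/t))$ which permute the $x_i$, permute the $y_j$, or perform the change of constants and time in (13) or (14). By uniqueness of the formal solution, each sends $\hat w$ to a rational function of $\hat w$. They have finite order, so they preserve $K_0$ and act semilinearly on $\mathcal M$.

If such an automorphism $\gamma$ sends $t$ to $\kappa t$, then $\nabla\gamma=\kappa\gamma\nabla$. Thus $\Sigma$ is stable under $\omega\mapsto\kappa\gamma(\omega)$. The permutations act transitively on the $\omega_\alpha$, and the reflection sends $\omega_\alpha$ to $-\omega_\alpha$. Consequently $\dim\mathcal M$ is either $0$ or $2g$.

It remains to show that $\hat w$ is not algebraic. An algebraic series stays algebraic when a parameter is specialised, since common factors can first be removed from its equation. Algebraic series over $\mathbb C(t)$ converge, so it is enough to find a divergent specialisation.

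For (11), set $n=0$. Then $\hat v=0$ and $\hat u_\alpha'=\omega_\alpha\hat u_\alpha+1$. The solution $-\sum_m(-1)^m(2m-1)!!\,\omega_\alpha^{-2m-1}$ diverges.

For (10), set $N=(1-p)n$. The polynomial $H_1$ is homogeneous of degree two in $(v,n)$, and equals $H_1(0)+N\sum v_\alpha$ at $u=0$. So $\hat w$ vanishes at $n=0$, and $f=(\hat u_\alpha/n)|_{n=0}$ satisfies $f'=\omega_\alpha f+(1-p)/t$. The solution $(p-1)\sum_m(-1)^mm!\,(\omega_\alpha t)^{-m-1}$ diverges too. ∎

The independence persists under any extension of the constants: expand the coefficients of a relation in a basis over $\Bbbk_0$.

***The bulk solution.***—In regime (B) we need a separate argument, since the replica solution has not been tied to $\hat w$.

**Lemma 4.** *There is $c_p'>0$ such that, for large $n$, every nonzero $F\in\mathbb C[t,w]$ vanishing on the bulk replica solution has degree at least $c_p'n$ in $w$.*

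*Proof.* The exponentials $\theta_{ij}$ with $i,j\ge1$ are algebraically independent over $\mathbb C(t)$. Moreover, $w$ is invariant under rescaling the rows and columns of $(\theta_{ij})$. Hence $F(t,w)=0$ remains true when all $(p+1)^2$ quantities $\theta_{ij}$ are free variables.

Take a matrix $\kappa$ of positive integers with all row and column sums equal to $n$. Substitute $\theta_{ij}=s_{ij}t^{\kappa_{ij}}$, with arbitrary $s_{ij}\in\mathbb C^*$. By (3), the term $k$ of a given determinant now has degree
$$\mathrm{const}-\tfrac12\sum(k_{ij}-\kappa_{ij})^2.$$
The unique dominant terms in (5) are therefore $k=\kappa$ and $k=\kappa\pm\mathbf e_{ij}$. It follows that $Q_{ij}$ has degree $\nu_i+\nu_j$, while $P_{ji}$ has the opposite degree. Formula (4) gives, as $t\to\infty$,
$$u_{ij}\to a_{ij}\frac{s_{ij}s_{00}}{s_{i0}s_{0j}},\qquad I_{ij}\to\pm\kappa_{ij},$$
where the $a_{ij}\ne0$ and the signs do not depend on $s$.

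So the leading coefficient $F_*(w)$ of $F$ in $t$ vanishes on the whole torus $I_{ij}=\pm\kappa_{ij}$. Write $F_*(u,I/u)=\sum_mu^mf_m(I)$ and choose $f_m\ne0$. The product of the $2^g$ polynomials obtained from $f_m$ by changing signs of its arguments vanishes at $(\kappa_{ij})_{i,j\ge1}$.

These points include every integer point of the cube
$$\Big|\kappa_{ij}-\frac n{p+1}\Big|\le\frac{n}{2p^2(p+1)},$$
because the remaining entries of $\kappa$ are then positive. A nonzero polynomial vanishing on this grid has degree at least the number of grid points on a side. ∎

**Proposition 5.** *Suppose a complex polynomial in the parameters, $t$ and $w$ vanishes on the replica solution for a Zariski dense set of positive integer parameters. Then it is zero.*

*Proof.* In (B), Lemma 4 shows that the polynomial specialises to zero for infinitely many $n$. In (F) and (E), substitute $\hat w$. Each coefficient of the resulting Laurent series is a polynomial in the parameters and vanishes on a dense set. The series is thus zero, and Lemma 3 applies. ∎

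### D. Absence of a reduction to lower order

Let $\Bbbk$ be the algebraic closure of $\Bbbk_0$. Call a solution $w$ in a differential field *free over $L$* if its $2g$ components are algebraically independent over $L$. The following proposition is proved in Appendix B.

**Proposition 6.** *Let $w$ be a solution which is free over $\Bbbk(t)$. Let $L\supset\Bbbk(t)$ be a differential field of finite transcendence degree over $\Bbbk(t)$, lying with $w$ in a common differential field. Then $w$ is either free or algebraic over $L$.*

*Proof of (a).* By (8) and Hamilton's equations, $\sigma,\dots,\sigma^{(2g)}$ are $2g+1$ polynomials in the $2g$ variables $w$. Their coefficients are polynomial in $t^{\pm1}$ and the parameters. They are therefore algebraically dependent.

*Proof of (b).* Suppose that chains of size $D$ and order below $2g$ exist for a Zariski dense set of parameters. Choose an ultrafilter on this set which contains the complement of every proper algebraic subset. Form the ultraproduct of the fields of meromorphic functions in which the chains lie.

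In this differential field the parameters are constants, algebraically independent over $\mathbb C$. By Proposition 5, the replica solutions define a solution $w$ which is free over $\Bbbk(t)$. Only finitely many monomials can occur in a chain of size $D$. So the chains define a single chain for $\sigma$ in the ultraproduct, involving finitely many additional constants.

Starting from $\Bbbk(t)$, adjoin these constants one at a time. Then adjoin the functions of the chain, with their derivatives. We claim that $w$ stays free.

If a step $L\subset L'$ has transcendence degree below $2g$, then $w$ cannot become algebraic over $L'$. It stays free by Proposition 6. This covers the constants and the equations of order below $2g$.

Suppose instead that the new function $f$ solves a linear equation over $L$, which we may take to be homogeneous. Adjoin a fundamental system $\psi_1,\dots,\psi_m$ whose Wronskian matrix consists of new indeterminates. This keeps $w$ free. Now $f=\sum c_j\psi_j$ with constants $c_j$, which can again be adjoined one at a time. The resulting field contains $f$ and its derivatives, which proves the claim.

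The last field contains $\sigma$, which by (8) is a nonconstant polynomial in $w$. This contradicts the freeness of $w$.

*Proof of (c).* For fixed $n$, the function $\sigma$ lies in the differential field $\mathbb C(t,\theta)$, of transcendence degree $g$ over $\mathbb C(t)$. This gives an equation of order at most $g$.

By (b), the polynomials in $w$ representing $\sigma,\dots,\sigma^{(2g-1)}$ are algebraically independent over $\mathbb C(n,t)$. Their Jacobian is thus nonzero, and remains so for all but finitely many values of $n$. For the remaining $n$, an equation of order below $2g$ and degree $d$ gives a nonzero polynomial in $w$, of degree $O_p(d)$, which vanishes on the replica solution. Lemma 4 gives $d\ge c_pn$. ∎

### E. Comment on a coincidence

In Ref. [2], the bulk two-point function obeys the same Painlevé V equation as the finite-size one-point function, with the matrix size set to zero. Equation (10) explains this. The bulk function of $p+1$ points is governed by the finite-size system for $p$ points, continued to $N=(1-p)n$. This value is zero for $p=1$.

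## IV. Discussion

The Painlevé method of Refs. [1,2] needs no bosonic partition function as input, in contrast to the Toda lattice method of Splittorff and Verbaarschot [14]. The negative values of $n$ are nevertheless present in any equation that is uniform in $n$. At fixed $n$, the $p^2$ exponentials are enough to express the bulk function. In Lemma 3, the reflection $n\to-n$ forces each mode of the linearised system to occur together with its opposite, and the order becomes $2p^2$.

The theorem concerns generic configurations moving in the three stated families. Special configurations, such as collinear ones, may admit lower orders. The linear bound on the degree has been proved only in the bulk. We make no claim about the actual moments at noninteger $n$, nor about taking the replica limit within the systems (10) and (11).

## Appendix A: The normal form

We use Birkhoff averaging. Every transformation below is the time-one flow of a Hamiltonian $t^{-l}f(w)$, with $l\ge1$ and $f$ a polynomial. Compositions with increasing $l$ converge in $\Bbbk_0[W][[1/t]]$. Call a monomial *resonant* if it Poisson commutes with $\sum\omega_\alpha I_\alpha$.

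***The system (10).***—The flow of $t^{-l}f$ changes $H$ by $t^{-l}\{\sum\omega_\alpha I_\alpha,f\}+O(t^{-l-1})$. All nonresonant monomials can thus be removed, order by order. The $\omega_\alpha$ are linearly independent over $\mathbb Q$, so the remaining terms depend only on $I$.

A term $Q_{ij}P_{jl}Q_{lm}P_{mi}$ of $H_1$ is resonant exactly when $i=l$ or $j=m$. By (9), the coefficient of $1/t$ becomes
$$h=\mathrm{const}-\tfrac12\Big[\sum I_{ij}^2+\sum R_i^2+\sum C_j^2+(N+|I|)^2\Big].$$
This gives $\eta=2n-N$ and $A_{ij,lm}=(1+\delta_{il})(1+\delta_{jm})$.

***The system (11).***—The flow of $t^{-l}f$ now changes $H$ by $t^{1-l}\{|I|,f\}+O(t^{-l})$. We first remove all monomials having different degrees in $u$ and $v$. The first generator is $(H_+-H_-)/t$. The surviving part of the coefficient of $1/t$ is $-\sum_\alpha\partial H_+/\partial u_\alpha$.

Next use generators which commute with $|I|$. They change $H$ by $t^{-l}\{\sum(x_i+y_j)I_{ij},f\}+O(t^{-l-1})$, and remove the other nonresonant monomials. The remaining terms commute with every $R_i$ and $C_j$. The coefficient of $1/t$ becomes
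$$h=-(pn-|I|)^2+\sum R_i(n-R_i)+\sum C_j(n-C_j).$$
This gives $\eta=2(p+1)n$ and $A_{ij,lm}=2(1+\delta_{il}+\delta_{jm})$.

***The remaining terms.***—In both cases, every resonant polynomial commutes with $\sum\omega_\alpha I_\alpha+h/t$. A resonant term $t^{-l}f$ with $l\ge2$ is therefore removed, up to higher orders, by the flow of $\pm t^{1-l}f/(l-1)$, through the time derivative of this generator.

Dropping a function of $t$ alone, we obtain (12). Since $W=0$ solves the new system, uniqueness gives $\Psi(t,0)=\hat w$. ∎

## Appendix B: Proof of Proposition 6

We use standard Picard–Vessiot theory [15]. By Lemma 3, we may identify $K=\Bbbk(t,w)$ with the subfield $\Bbbk(t,\hat w)$ of $\hat K=\Bbbk((1/t))$.

***Variational equations.***—Let $\mathcal V$ be the Hamiltonian vector field. Let $\mathcal G_r$ be the algebraic group of $r$-jets of symplectic maps fixing the origin. Its Lie algebra is $\mathcal S^2\oplus\dots\oplus\mathcal S^{r+1}$, where $\mathcal S^j$ is the space of homogeneous Hamiltonians of degree $j$. The equation
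$$\Phi'(\xi)=\mathcal V(t,w+\Phi(\xi))-\mathcal V(t,w)\pmod{(\xi)^{r+1}}\tag{B1}$$
is a linear system over $K$ for the matrix by which $\Phi$ acts on truncated polynomials.

Let $\hat K(E,\ell)$ be a Picard–Vessiot extension for $E_\alpha'=\lambda_\alpha E_\alpha$ and $\ell'=1/t$. With $I_\alpha=U_\alpha V_\alpha$, the flow of (12) is
$$\Phi_0:\quad U_\alpha\mapsto E_\alpha e^{-\ell(AI)_\alpha}U_\alpha,\qquad V_\alpha\mapsto E_\alpha^{-1}e^{\ell(AI)_\alpha}V_\alpha.$$
Then $\Phi=\Psi(t,\Phi_0)-\hat w$ solves (B1), and its $r$-jet generates a Picard–Vessiot extension $K_r$ of $K$. The Galois group $\Gamma_r\subset\mathcal G_r$ acts by composition on the right. Its dimension is $\operatorname{trdeg}K_r/K$, and the maps $\Gamma_{r+1}\to\Gamma_r$ are onto.

***Step 1: $\Gamma_1=\mathrm{Sp}_{2g}$.***—By Chevalley's theorem, $\Gamma_1$ is the stabiliser of a line in some representation $\rho$ of $\mathrm{Sp}_{2g}$. The image of this line under the linear part of $\Phi$ is Galois invariant. It is thus spanned by a vector $T$ over $K$, and
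$$T'=\rho(\partial_w\mathcal V)T+\mu T,\qquad\mu\in K.\tag{B2}$$
It suffices to prove that the line of $T$ is $\mathrm{Sp}_{2g}$-invariant.

Because $w$ is free, (B2) is an identity between rational functions of $(t,w)$, with the prime meaning $\partial_t+\mathcal V\cdot\partial_w$. By Lemma 3, no denominator vanishes at $\hat w$. We may therefore substitute $w=\Psi(t,W)$ and expand in powers of $W$. The vector
$$\rho(\partial_W\Psi)^{-1}T=\sum_mT^mW^m$$
satisfies (B2) for the system (12). The Jacobian of that system is
$$\Lambda+t^{-1}\sum_{|m|=2}B_mW^m,\qquad\Lambda=\operatorname{diag}(\lambda_\alpha,-\lambda_\alpha).$$

Work in a weight basis of $\rho$. Rescale the vector so that one component, labelled $0$ and having $\rho(\Lambda)$-eigenvalue $\lambda_*$, is identically $1$. This fixes $\mu$.

At order zero, each component of $T^0$ solves $f'=\lambda f$ for some integer combination $\lambda=\sum k_\alpha\lambda_\alpha$. If $f\ne0$, then $\sum k_\alpha\omega_\alpha=0$. This forces $\sum k_\alpha=0$, and hence $\lambda=0$. So $T^0$ is constant and $\rho(\Lambda)T^0=\lambda_*T^0$.

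Let $\lambda^{(m)}$ be the weight of $W^m$ under $\Lambda$. At order $|m|=2$ we find
$$(T^m)'+\big(\lambda^{(m)}+\lambda_*-\rho(\Lambda)\big)T^m=\frac1t\Big[\rho(B_m)T^0-\big(\rho(B_m)T^0\big)_0\,T^0\Big].$$
The two parts of (12) Poisson commute, so $[\Lambda,B_m]=\lambda^{(m)}B_m$. The constant vector in square brackets therefore lies in the eigenspace of $\rho(\Lambda)$ with eigenvalue $\lambda^{(m)}+\lambda_*$.

Project onto this eigenspace. The left side becomes a derivative, which has no $1/t$ term, so the bracket vanishes. Hence every $B_m$ preserves the line of $T^0$.

Up to nonzero factors, the $B_m$ are the Hamiltonian fields of the second derivatives of the quartic part of (12). As every $A_{\alpha\beta}\ne0$, these include the fields of all $U_\alpha U_\beta$ and all $V_\alpha V_\beta$, which generate $\mathfrak{sp}_{2g}$. The line of $T^0$ is therefore invariant. Since $\partial_W\Psi$ is symplectic, it is also the line of $T$.

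***Step 2: the higher groups.***—Filter $\operatorname{Lie}\Gamma_r$ by the lowest degree of the Hamiltonian, and let $\mathfrak g_j\subset\mathcal S^j$ be the graded pieces. By Step 1, $\mathfrak g_2=\mathcal S^2$. Each $\mathcal S^j$ is irreducible under $\mathfrak{sp}_{2g}$, so each $\mathfrak g_j$ is $0$ or $\mathcal S^j$.

We have $K_1\subset\hat K(E)$, whereas $\ell$ belongs to the field generated by $\hat K$ and $K_3$. But $\ell\notin\hat K(E)$. Indeed, $\ell\notin\hat K$, and the diagonalisable Galois group of $\hat K(E)/\hat K$ has no additive quotient. Thus $K_3\ne K_1$.

The unipotent kernel of $\Gamma_3\to\Gamma_1$ is consequently nontrivial, so $\mathfrak g_3$ or $\mathfrak g_4$ is nonzero. Since $\{\mathcal S^3,\mathcal S^3\}\ne0$ and $\{\mathcal S^4,\mathcal S^j\}\ne0$, it follows that
$$\mathfrak g_j=\mathcal S^j\qquad\text{for all even }j\text{ with }2\le j\le r+1.\tag{B3}$$

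***Step 3: no intermediate dimension.***—Suppose that $d=\operatorname{trdeg}L(w)/L$ satisfies $0<d<2g$. Let $\mathbb F$ be the algebraic closure of $L(w)$. Then $e=\operatorname{trdeg}\mathbb F/K$ is finite.

Tensor the Picard–Vessiot ring of (B1) with $\mathbb F$ and divide by a maximal differential ideal. This gives a Picard–Vessiot extension $\mathbb F(\Phi)$ containing $K_r$. After extension of constants, its group $\Gamma_r'$ is a subgroup of $\Gamma_r$. Counting transcendence degrees gives
$$\dim\Gamma_r-\dim\Gamma_r'\le e\qquad\text{for every }r.\tag{B4}$$

Let $\mathfrak p$ be the ideal of polynomial relations of $w$ over $L$. It is stable under differentiation along the system, and its variety is smooth of dimension $d$ at $w$. Consider the ideal
$$\mathfrak b=\big(f(w+\Phi(\xi)):f\in\mathfrak p\big)\subset\mathbb F(\Phi)[\xi]/(\xi)^{r+1}.$$
By (B1), it is stable under differentiation of coefficients. Its reduced echelon basis therefore has constant entries, and is fixed by the Galois group. On the generators, that group acts by $\Phi\mapsto\Phi\circ\gamma$. So $\Gamma_r'$, acting on $\xi$, preserves $\mathfrak b$.

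The ideal $\mathfrak b$ defines the $r$-jet of a smooth germ with a $d$-dimensional tangent space $\mathcal T$. As $d<2g$, some $\varphi\in\mathfrak b$ has a nonzero linear part $\varphi_1$.

Take an element of $\operatorname{Lie}\Gamma_r'$ whose lowest Hamiltonian is $f\in\mathcal S^j$. Applied to $\varphi$, it gives an element of $\mathfrak b$ beginning with $\{\varphi_1,f\}$, which has degree $j-1\le r$. This form must vanish on $\mathcal T$. But $f\mapsto\{\varphi_1,f\}$ maps $\mathcal S^j$ onto $\mathcal S^{j-1}$, and $\mathcal T\ne0$. Hence no graded piece of $\operatorname{Lie}\Gamma_r'$ is all of $\mathcal S^j$.

By (B3), the codimension of $\Gamma_r'$ in $\Gamma_r$ is at least $\lfloor(r+1)/2\rfloor$. For large $r$ this contradicts (B4). ∎
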